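# Restart lengths of sharp order for block triangular preconditioning of a class of double saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the cycles of restarted GMRES must be when a double saddle point system is right preconditioned by the inexact block triangular matrix of Balani, Bergamaschi, Martínez and Hajarian. Suppose that the eigenvalues of the three preconditioned diagonal blocks lie in $[1/\kappa_A,M]$, $[1/\kappa_S,M]$ and $(0,M]$, with $M$ fixed, and that residuals are measured in the norm defined by the inverses of the block approximations. Then the least restart length that guarantees convergence for all such systems and all right-hand sides has order $\sqrt{\kappa_A\min\{\kappa_A,\kappa_S\}}$. The lower bound also holds in the Euclidean norm. For fixed $\kappa_S$, the best scalar weighting of the three residual blocks lowers the order from $\kappa_A^{1/2}$ to $\kappa_A^{1/4}$, and no further. The obstruction is invisible in the spectrum: moving one coupling block gives a similar preconditioned matrix for which restart length two always suffices in the unweighted norm.

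## 1 Introduction

We study the memory that GMRES needs for the double saddle point system

$$
\mathcal Aw\equiv\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=b. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), while $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank. This and closely related structures occur in constrained optimization, poroelasticity and coupled flow [1, 2, 3].

Block diagonal preconditioners for (1.1) were analyzed by Huang and Ma [4] and by Bradley and Greif [5]. Xie and Li [6] proposed three preconditioners with off-diagonal blocks. Balani, Bergamaschi, Martínez and Hajarian [1] added further variants and singled out an upper triangular one, $\mathcal Q_{3,+}$. We consider the inexact forms of $\mathcal Q_{3,+}$ and of the preconditioner $\mathcal P_2$ of [6],

$$
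\bar{\mathcal Q}=\begin{pmatrix}\widehat A&B^T&0\\0&-\widehat S&C^T\\0&0&\widehat X\end{pmatrix},\qquad
\bar{\mathcal P}=\begin{pmatrix}\widehat A&0&0\\B&-\widehat S&C^T\\0&0&\widehat X\end{pmatrix},
$$

where $\widehat A,\widehat S,\widehat X$ are SPD. Let $\gamma_A,\gamma_S,\gamma_X$ denote the eigenvalues of

$$
\widehat A^{-1}A,\qquad \widehat S^{-1}B\widehat A^{-1}B^T,\qquad \widehat X^{-1}C\widehat S^{-1}C^T .
$$

It is shown in [1] that the nonreal eigenvalues of $\mathcal A\bar{\mathcal Q}^{-1}$ satisfy $|\lambda-1|<1$, and that the real ones are positive, with bounds in terms of $\gamma_A,\gamma_S,\gamma_X$. Sharper bounds are given there for the *simplified preconditioner*, in which $\gamma_S\equiv\gamma_X\equiv1$. The analysis was extended to nonzero diagonal blocks in [2], and to a related preconditioner in [7].

The experiments in [1] use no restarts, and several preconditioners run out of memory on the largest test problem. This raises the question whether the spectral theory can be strengthened to cover short restart cycles.

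The usual route is to show that the field of values lies in the open right half-plane, which gives convergence for every restart length [8]. Sufficient conditions of this kind for block triangular preconditioners, in block diagonal norms, are due to Klawonn and Starke [9], Loghin and Wathen [10], and Beik and Benzi [3]. Chen and Greif [11] treat two-by-two block systems whose field of values contains the origin. Stagnation for general matrices is studied in [12, 13, 14]. We know of no earlier lower bound on the restart length for $\bar{\mathcal Q}$.

For $\kappa_A,\kappa_S,M\ge1$, let $\mathcal C(\kappa_A,\kappa_S,M)$ be the class of problems, of any size, with

$$
1/\kappa_A\le\gamma_A\le M,\qquad 1/\kappa_S\le\gamma_S\le M,\qquad 0<\gamma_X\le M .
$$

We use right preconditioning and the residual norms

$$
\|r\|_\omega^2=\omega_1\,r_1^T\widehat A^{-1}r_1+\omega_2\,r_2^T\widehat S^{-1}r_2+\omega_3\,r_3^T\widehat X^{-1}r_3,\qquad \omega_i>0. \tag{1.2}
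$$

The *unweighted* norm has $\omega_1=\omega_2=\omega_3=1$. Let $k^*$ be the least $k$ such that GMRES($k$) converges for every problem in the class and every right-hand side. We prove the following.

1. For $\bar{\mathcal Q}$ in the unweighted norm,
$$
c\sqrt{\kappa_A\min\{\kappa_A,\kappa_S\}}\le k^*\le c_M\sqrt{\kappa_A\min\{\kappa_A,\kappa_S\}},
$$
where $c>0$ is absolute and $c_M$ depends only on $M$. The lower bound examples have $\widehat A=I$, $\widehat S=I$ and $\widehat X=I$, so they also apply to the Euclidean norm.
2. For $\bar{\mathcal Q}$ with the best weights, and with $\kappa_S$ and $M$ fixed, $k^*$ has order $\kappa_A^{1/4}$. The lower bound holds for the simplified preconditioner, even when the weights may depend on the problem.
3. The matrices $\mathcal A\bar{\mathcal P}^{-1}$ and $\mathcal A\bar{\mathcal Q}^{-1}$ are similar, but $k^*=2$ for $\bar{\mathcal P}$ in the unweighted norm.

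These are worst-case statements in exact arithmetic, for fixed linear preconditioners. They concern whether the iteration converges, not how fast.

Section 2 compares the two preconditioners. Sections 3 and 4 prove the lower and upper bounds in item 1. Section 5 treats weighted norms, and Section 6 gives conclusions.

## 2 Block preconditioners and field of values analysis

As in [1], set

$$
\tilde A=\widehat A^{-1/2}A\widehat A^{-1/2},\qquad R=\widehat S^{-1/2}B\widehat A^{-1/2},\qquad K=\widehat X^{-1/2}C\widehat S^{-1/2}.
$$

Then $\gamma_A,\gamma_S,\gamma_X$ are the eigenvalues of $\tilde A$, $RR^T$ and $KK^T$. Symmetric scaling by $\operatorname{diag}(\widehat A,\widehat S,\widehat X)^{-1/2}$ turns $\mathcal A,\bar{\mathcal Q},\bar{\mathcal P}$ into matrices $\tilde{\mathcal A},\tilde{\mathcal Q},\tilde{\mathcal P}$, and turns the unweighted norm into the Euclidean norm $\|\cdot\|$. The preconditioned matrices become

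$$
\mathcal T=\tilde{\mathcal A}\tilde{\mathcal Q}^{-1}=\begin{pmatrix}\tilde A&(\tilde A-I)R^T&(I-\tilde A)R^TK^T\\R&RR^T&(I-RR^T)K^T\\0&-K&KK^T\end{pmatrix}, \tag{2.1}
$$

$$
\mathcal U=\tilde{\mathcal A}\tilde{\mathcal P}^{-1}=\begin{pmatrix}\tilde A+R^TR&-R^T&R^TK^T\\R&0&K^T\\KR&-K&KK^T\end{pmatrix}.
$$

Both are nonsingular. Moving the second block of $\mathcal U$ to the last position gives

$$
\mathcal U\cong\begin{pmatrix}W&-G^T\\G&0\end{pmatrix},\qquad G=(R\ \ K^T),\qquad W=\operatorname{diag}(\tilde A,0)+G^TG. \tag{2.2}
$$

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The constants are absolute unless stated otherwise.

Fix an inner product. A real vector $v\neq0$ is *$k$-stagnant* for $\mathcal T$ if $\langle\mathcal T^jv,v\rangle=0$ for $j=1,\dots,k$. A real polynomial $f$ is *definite* for $\mathcal T$ if $f(0)=0$ and $\langle f(\mathcal T)v,v\rangle>0$ for all real $v\ne0$. The next lemma is standard; compare [13, 14].

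**Lemma 1.** GMRES($k$) never changes a $k$-stagnant residual. If there is no $k$-stagnant vector, it converges for every right-hand side. This is the case if some polynomial of degree at most $k$ is definite.

*Proof.* A cycle subtracts from $v$ its orthogonal projection on $\operatorname{span}\{\mathcal Tv,\dots,\mathcal T^kv\}$. It therefore leaves $v$ unchanged exactly when $v$ is $k$-stagnant. Otherwise $\|p(\mathcal T)v\|<\|v\|$ for some $p$ of degree at most $k$ with $p(0)=1$, and this inequality persists near $v$. Compactness of the unit sphere gives a uniform reduction factor below one. The last assertion is immediate. ∎

**Theorem 1.** For all SPD $\widehat A,\widehat S,\widehat X$ we have $\mathcal U=Z\mathcal TZ^{-1}$, where $\|Z\|$ and $\|Z^{-1}\|$ are bounded in terms of $\|R\|$ and $\|K\|$. With $\bar{\mathcal P}$ and the unweighted norm, GMRES(2) converges for every right-hand side, while GMRES(1) does not.

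*Proof.* Let

$$
F=\begin{pmatrix}I-\tilde A&0&0\\-R&I&0\\0&0&I\end{pmatrix},\qquad
Z=\begin{pmatrix}I&R^T&0\\0&I&0\\0&K&I\end{pmatrix}\begin{pmatrix}I&0&0\\0&I&-K^T\\0&0&I\end{pmatrix}.
$$

Multiplication gives $I-\mathcal T=FZ$ and $I-\mathcal U=ZF$. Each factor of $Z$ is inverted by changing the signs of its off-diagonal blocks. This proves the first assertion.

By (2.2), $\mathcal U+\mathcal U^T$ is positive semidefinite. Hence $v^T\mathcal Uv=0$ implies $\mathcal U^Tv=-\mathcal Uv$, and then $v^T\mathcal U^2v=-\|\mathcal Uv\|^2$. So no vector is 2-stagnant. On the other hand, every nonzero vector $(0;v_2;0)$ is 1-stagnant. ∎

The similarity is the familiar cyclic shift of a Gauss–Seidel sweep; see [15] for the corresponding equality of spectra with two blocks. It shows that every spectral result for $\bar{\mathcal Q}$ also holds for $\bar{\mathcal P}$.

For $\mathcal T$, write $v=\tilde{\mathcal Q}(x;y;z)$ and

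$$
\mathcal Tv=(r_1;r_2;r_3)=(\tilde Ax+R^Ty;\ Rx+K^Tz;\ Ky).
$$

Then

$$
x^Tr_1-y^Tr_2+z^Tr_3=x^T\tilde Ax. \tag{2.3}
$$

Since $v=(x+R^Ty;\,-y+K^Tz;\,z)$, the weights $(1,\theta,1)$ give

$$
\langle\mathcal Tv,v\rangle_\omega=x^T\tilde Ax+r_1^T(r_1-\tilde Ax)+\theta\,r_2^T(r_2-Rx)+(1-\theta)\,y^Tr_2. \tag{2.4}
$$

**Remark 1.** For $\theta=1$, the right side of (2.4) equals

$$
\|r_1-\tfrac12\tilde Ax\|^2+\|r_2-\tfrac12Rx\|^2+\tfrac14x^T(4\tilde A-\tilde A^2-R^TR)x .
$$

Thus GMRES(1) converges if $\gamma_A(4-\gamma_A)>\max\gamma_S$ for all $\gamma_A$. When $\max\gamma_A<4$ this can be forced by inflating $\widehat S$, but doing so changes the spectrum. If the third block is absent, then $r_2=Rx$, and $\max\gamma_A<4$ alone is sufficient. The lower bounds below, which have $\gamma_A\le1$, are therefore caused by the third block.

## 3 Stagnation analysis of the inexact variants of $\mathcal Q_{3,+}$

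Our examples are direct sums of two kinds of test problems. Both have identity matrices as block approximations and $\tilde A=\operatorname{diag}(a,1)$, with $0<a\le1$. Put $e=1-a$.

**Type I.** Take $R=(1,1)/\sqrt2$ and $K=1$. By (2.1),

$$
\mathcal T=\begin{pmatrix}a&0&-e/\sqrt2&e/\sqrt2\\0&1&0&0\\1/\sqrt2&1/\sqrt2&1&0\\0&0&-1&1\end{pmatrix}.
$$

The vector $u_1=(1,-1;\,0;\,\sqrt2)$ is an eigenvector for the eigenvalue $1$. The vector $u(\nu)=(-\sqrt2\nu^2,0;\,\nu;\,1)$ is an eigenvector for $1-\nu$ whenever

$$
2\nu^3=e\,(2\nu^2-\nu+1). \tag{3.1}
$$

Given $\lambda\in(0,1)$, put $\nu=1-\lambda$ and choose

$$
a=\lambda\,\frac{2\nu^2+1}{2\nu^2+\lambda}\in[\lambda,1]. \tag{3.2}
$$

Then $\nu$ solves (3.1), so $\lambda$ is an eigenvalue. For $e=1$, the roots of (3.1) are $1$ and $\pm i/\sqrt2$, and they are simple. For small $\lambda$ there is therefore a root $\nu_+=i/\sqrt2+O(\lambda)$. We write $\lambda_+=1-\nu_+$.

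**Type II.** Take $R=(\sqrt p,\sqrt{s-p})$ with $0\le p\le s$ and $s>0$, and no third block. Then

$$
\mathcal T=\begin{pmatrix}a&0&-e\sqrt p\\0&1&0\\\sqrt p&\sqrt{s-p}&s\end{pmatrix}.
$$

Its eigenvalues are $1$ and the roots of

$$
(\lambda-a)(\lambda-s)+ep=0. \tag{3.3}
$$

After reordering the unknowns, a direct sum of test problems with at least one of Type I has the form (1.1), with $CC^T=I$.

We need three lemmas. The first uses the convex hull idea of Faber, Joubert, Knill and Manteuffel [14].

**Lemma 2.** Fix the weights, an integer $k\ge1$, and a compact family of test problems. Either one polynomial of degree at most $k$ is definite for the whole family, or a direct sum of at most $k+1$ members, with repetition allowed, has a $k$-stagnant vector.

*Proof.* Consider the points $(\langle\mathcal T^jv,v\rangle_\omega)_{j=1}^k$, where $\mathcal T$ is in the family and $\|v\|_\omega=1$. They form a compact subset of $\mathbb R^k$. If its convex hull omits the origin, a separating functional gives the coefficients of a definite polynomial. Otherwise, by Carathéodory's theorem, the origin is a convex combination of at most $k+1$ points, coming from pairs $(\mathcal T_i,v_i)$ with coefficients $\theta_i$. Then $\bigoplus_i\sqrt{\theta_i}\,v_i$ is $k$-stagnant for $\bigoplus_i\mathcal T_i$. ∎

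**Lemma 3.** Let $f$ be definite for $\mathcal T$, and let $u,u'$ be eigenvectors for $\lambda,\lambda'$. Then $\Re f(\lambda)>0$, and

$$
\cos^2(u,u')\,|f(\lambda)|\le16\,|f(\lambda')|,\qquad\text{where}\quad \cos(u,u')=\frac{|\langle u,u'\rangle_\omega|}{\|u\|_\omega\|u'\|_\omega}.
$$

*Proof.* The Hermitian form $\langle f(\mathcal T)u,u'\rangle_\omega+\langle u,f(\mathcal T)u'\rangle_\omega$ is positive definite. This gives $\Re f(\lambda)>0$, and the Cauchy–Schwarz inequality gives

$$
\cos^2(u,u')\,\bigl|f(\lambda)+\overline{f(\lambda')}\bigr|^2\le4|f(\lambda)||f(\lambda')|.
$$

If $|f(\lambda)|\ge2|f(\lambda')|$, the left side is at least $\cos^2(u,u')|f(\lambda)|^2/4$, and the claim follows. Otherwise it is trivial. ∎

**Lemma 4.** Let $g$ be a real polynomial of degree at most $d$. Let $E\subset[0,\ell]$ come within $\ell/(4d^2)$ of every point of $[0,\ell]$. If $|g|\le L$ on $E$, then $|g'|\le4d^2L/\ell$ and $|g''|\le8d^4L/\ell^2$ on $[0,\ell]$.

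*Proof.* Markov's inequality [18] states that $\max|g'|\le(2d^2/\ell)\max|g|$ on $[0,\ell]$. Hence $\max|g|\le L+\frac12\max|g|$, so $\max|g|\le2L$. Now apply Markov's inequality to $g$ and to $g'$. ∎

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\kappa_A,\kappa_S\ge1$ and

$$
1\le k\le c\sqrt{\kappa_A\min\{\kappa_A,\kappa_S\}} .
$$

Then some problem in $\mathcal C(\kappa_A,\kappa_S,1)$, of order at most $4k+8$, has a $k$-stagnant vector for $\mathcal T$ in the unweighted norm. In this problem $\widehat A,\widehat S,\widehat X$ are identity matrices and $CC^T=I$.

*Proof.* Put $\alpha=1/\kappa_A$ and $h=\max\{1/\kappa_A,1/\kappa_S\}$. Consider all test problems with $\alpha\le a\le1$ and $1/\kappa_S\le s\le1$. We show that if a polynomial $f$ of degree at most $k$ is definite for all of them, then

$$
k\gtrsim(\alpha h)^{-1/2}. \tag{3.4}
$$

The theorem then follows from Lemma 2. If the direct sum obtained there has no third block, we append one Type I problem with zero residual. Normalize $f$ so that $f(1)=1$.

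**Step 1: a real interval.** In the Type I problem (3.2), as $\lambda\to0$,

$$
|\langle u(\nu),u(\nu_+)\rangle|\to1/\sqrt2,\qquad |\langle u(\nu_+),u_1\rangle|\to3/\sqrt2,
$$

and the three vectors stay bounded. Both cosines are therefore bounded below for $\lambda\le\lambda_0$, where $\lambda_0\le1/2$ is an absolute constant. We may assume $\alpha\le\lambda_0/2$, since otherwise (3.4) is trivial. Lemma 3, used in both directions, gives

$$
f(\lambda)\asymp|f(\lambda_+)|\asymp f(1)=1\qquad(\alpha\le\lambda\le\lambda_0). \tag{3.5}
$$

By Lemma 4, either $4k^2\alpha>\lambda_0$ or $1\lesssim f(\alpha)\lesssim k^2\alpha$. In both cases $k\gtrsim\alpha^{-1/2}$. This proves (3.4) when $h>\lambda_0/2$. From now on let $h\le\lambda_0/2$.

**Step 2: a disc.** Let $\lambda$ lie in the closed disc with diameter $[h,\lambda_0]$. In a Type II problem choose

$$
a=\alpha,\qquad s=2\Re\lambda-\alpha,\qquad p=\frac{|\lambda-\alpha|^2}{1-\alpha}.
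$$

Then $h\le s\le1$. The condition $p\le s$ is equivalent to $|\lambda|^2+\alpha\le2\Re\lambda$. It holds because $|\lambda|^2\le(h+\lambda_0)\Re\lambda\le\Re\lambda$ and $\alpha\le\Re\lambda$. The roots of (3.3) are $\lambda$ and $\bar\lambda$. Hence $\Re f>0$ on the disc.

**Step 3: growth near the origin.** We use a Bernstein–Walsh argument. Let $\Lambda\ge2$ be an absolute constant, to be fixed at the end. Until then, no implied constant depends on $\Lambda$. Put

$$
F(\zeta)=f\Bigl(\frac{\lambda_0\zeta}{1+\zeta}\Bigr),\qquad \delta=\frac{2\alpha}{\lambda_0},\qquad \rho=\Lambda\delta,\qquad \eta=\frac{2\Lambda h}{\lambda_0}\ge\rho .
$$

The rational function $F$ vanishes at $0$ and is bounded at infinity. Its only pole is at $-1$, with order at most $k$. Steps 1 and 2 give

$$
F\asymp1\ \text{ on }[\delta,\infty),\qquad \Re F>0\ \text{ for }\Re\zeta\ge\eta .
$$

In the right half-plane with the metric $|dz|/\Re z$, the distance from $z$ to $|z|$ is at most $\log(2|z|/\Re z)$. The function $\log|z|$ is 1-Lipschitz in this metric. The Schwarz–Pick lemma therefore gives

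$$
|F(\eta+z)|\le\frac{2|z|}{\Re z}\,F(\eta+|z|)\qquad(\Re z>0).
$$

It follows that $F_1(\zeta)=\eta F(\zeta)/(3\eta-\zeta)$ satisfies $|F_1|\lesssim1$ on the line $\Re\zeta=2\eta$. The same bound holds on $[\delta,2\eta]$. These two sets form the boundary of

$$
D=\{\Re\zeta<2\eta\}\setminus[\delta,2\eta].
$$

The function

$$
\phi(\zeta)=\sqrt{(2\eta-\zeta)^2-(2\eta-\delta)^2}=\sqrt{(\delta-\zeta)(4\eta-\delta-\zeta)}
$$

maps $D$ conformally onto the right half-plane, and $\phi(-1)\ge1$. The product

$$
F_1(\zeta)\left(\frac{\phi(-1)-\phi(\zeta)}{\phi(-1)+\phi(\zeta)}\right)^k
$$

is analytic in $D$ and tends to zero at infinity. By the maximum principle, its modulus is $\lesssim1$ in $D$.

Suppose that $k\sqrt{10\rho\eta}\le1/2$; in particular $\rho<1$. For $|\zeta|\le\rho$ we have $|\phi(\zeta)|^2\le10\rho\eta$, and so

$$
|F(\zeta)|\le4|F_1(\zeta)|\lesssim\left(\frac{1+1/(2k)}{1-1/(2k)}\right)^k\le3 .
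$$

Since $F(0)=0$, the Schwarz lemma gives $1\lesssim F(\delta)\lesssim\delta/\rho=1/\Lambda$. This is false for a sufficiently large absolute $\Lambda$. With that choice, $k\sqrt{10\rho\eta}>1/2$, which is (3.4). ∎

**Remark 2.** For $\kappa_S=1$ the examples use the simplified preconditioner, with both Schur complements formed exactly from $\widehat A$. The restart length must still be of order at least $\sqrt{\kappa_A}$. By Theorem 1, GMRES(2) with $\bar{\mathcal P}$ converges on the same examples.

## 4 Convergence analysis of the inexact variants of $\mathcal Q_{3,+}$

We now show that the order in Theorem 2 cannot be increased. Throughout this section the problem belongs to $\mathcal C(\kappa_A,\kappa_S,M)$, and

$$
\mathcal N=\frac{\mathcal U}{15M},\qquad h=\frac1{1440M^2\kappa_S}.
$$

The second part of the next lemma uses the indefinite symmetry of (2.2), as in [16].

**Lemma 5.** There is a symmetric $H$ with eigenvalues in $[3/4,5/4]$ such that $\|I-\mathcal N\|_H\le1$. Moreover,

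$$
\|(\mu I-\mathcal N)^{-1}\|\le\frac2{|1-\mu|-1}\qquad(|1-\mu|>1), \tag{4.1}
$$

$$
\|(\mu I-\mathcal N)^{-1}\|\le\frac2{|\Im\mu|}\qquad(|\mu|\le h,\ \mu\notin\mathbb R). \tag{4.2}
$$

*Proof.* Use the form (2.2) and write $v=(\xi;y)$. In the order of symmetric matrices, $G^TG\le W\le3MI$ and $\kappa_S^{-1}I\le GG^T\le2MI$. Put

$$
H=\begin{pmatrix}I&-\epsilon G^T\\-\epsilon G&I\end{pmatrix},\qquad \epsilon=\frac1{6M}.
$$

Then $\epsilon\|G\|\le1/4$. For real $v$,

$$
\begin{aligned}
v^TH\mathcal Uv&=\xi^TW\xi-\epsilon\|G\xi\|^2+\epsilon\|G^Ty\|^2-\epsilon(G^Ty)^TW\xi\\
&\ge\tfrac12\xi^TW\xi+\tfrac1{12M}\|G^Ty\|^2 .
\end{aligned}
$$

Also $\|\mathcal Uv\|^2\le(6M+1)\xi^TW\xi+2\|G^Ty\|^2$. Hence

$$
v^TH\mathcal Uv\ge\frac{\|\mathcal Uv\|^2}{24M}\ge\frac{\|\mathcal Uv\|_H^2}{30M}.
$$

This is equivalent to $\|(I-\mathcal N)v\|_H\le\|v\|_H$. A Neumann series gives (4.1).

For (4.2), put $\lambda=15M\mu$, so that $|\lambda|\le1/(96M\kappa_S)$. Let $\|v\|=1$ and $r=(\mathcal U-\lambda I)v$. We must show that $\|r\|\ge|\Im\lambda|/2$, and may assume $\|r\|\le|\lambda|$. Then $\xi^*W\xi=\Re\,v^*\mathcal Uv\le2|\lambda|$. The first block equation gives

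$$
\|y\|^2\le\kappa_S\|G^Ty\|^2\le\kappa_S\bigl(\sqrt{6M|\lambda|}+2|\lambda|\bigr)^2\le24M\kappa_S|\lambda|\le\tfrac14 .
$$

With $J=\operatorname{diag}(I,-I)$, the matrix $J\mathcal U$ is symmetric. Therefore

$$
\|r\|\ge|\Im\,v^*Jr|=|\Im\lambda|\,(1-2\|y\|^2)\ge|\Im\lambda|/2 . \qquad∎
$$

We use the Cesàro and Fejér polynomials

$$
\chi_N(\mu)=\frac1N\sum_{j=0}^{N-1}(1-\mu)^j=\frac{1-(1-\mu)^N}{N\mu},\qquad
\Phi_d(z)=\frac{1-T_d(1-2z)}{2d^2z},
$$

where $T_d$ is the Chebyshev polynomial. Both equal $1$ at the origin, and

$$
\Phi_d(\sin^2\theta)=\left(\frac{\sin d\theta}{d\sin\theta}\right)^2. \tag{4.3}
$$

The $d-1$ zeros of $\Phi_d$ are positive, and $\Phi_d'(0)=-(d^2-1)/3$. Hence, for $x\ge0$,

$$
\Phi_d(-x)\ge1+\frac{(d^2-1)x}3,\qquad \chi_N(-x)\ge1+\frac{(N-1)x}2, \tag{4.4}
$$

the second inequality being Bernoulli's.

**Lemma 6.** Let $t\ge1$ and $\varepsilon>0$. There is a real polynomial $q$ of degree at most $c_{M,\varepsilon}\sqrt{t\min\{t,\kappa_S\}}$ such that

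$$
q(-1/t)=1,\qquad \|(t\mathcal T)^jq(\mathcal T)\|\le\varepsilon\quad(j=0,1,2).
$$

*Proof.* For each $\tau\ge1$ we construct a real polynomial $g$ such that, for $x\ge0$ and $j=0,1,2$,

$$
\deg g\lesssim\sqrt{\tau\min\{\tau,1/h\}},\qquad g(-x)\gtrsim\tau x,\qquad \|(\tau\mathcal N)^jg(\mathcal N)\|\lesssim1. \tag{4.5}
$$

This suffices. Take $\tau=15M\Lambda t$ with $\Lambda\ge1$, and set

$$
q(\lambda)=\frac{g(\lambda/(15M))}{g(-1/(15Mt))}.
$$

The denominator is $\gtrsim\Lambda$. By Theorem 1, the required norms are at most $c_M/\Lambda$, and we choose $\Lambda$ large.

**Case I: $\tau h\le10^4$.** Take $N=\lceil\tau\rceil+1$ and $g=\chi_N^2$. Lemma 5 gives $\|\chi_N(\mathcal N)\|_H\le1$ and $\|\mathcal N\chi_N(\mathcal N)\|_H\le2/N$. Together with (4.4), this proves (4.5).

**Case II: $\tau h>10^4$.** After increasing $\tau$ by a factor at most two, we may assume $\tau=d^2/h$ with an integer $d>100$. Put

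$$
N=\lceil40/h\rceil,\qquad \psi(\mu)=\Phi_d(\mu/h)\,\chi_N(\mu)^d,\qquad g=\psi^4 .
$$

Then $\deg g\le4dN\lesssim\sqrt{\tau/h}$, and (4.4) gives the second part of (4.5).

For the third part, consider the ellipse

$$
\mu=h\sin^2(\vartheta+i/d),\qquad |\vartheta|\le\pi/2 .
$$

It surrounds $[0,h]$ and lies within distance $2h/d<1/N$ of that interval. Form a domain $\Omega$ from the disc $|1-\mu|<1+1/N$ by deleting the points with $|\mu|\le h/2$ that lie on or outside the ellipse. By Lemma 5, $\Omega$ contains the spectrum of $\mathcal N$. Its boundary has three parts:

- $\Gamma_1$ lies on the ellipse and has $|\mu|\le h/2$;
- $\Gamma_2$ lies on the circle $|\mu|=h/2$, outside the ellipse;
- $\Gamma_3$ lies on the circle $|1-\mu|=1+1/N$ and has $|\mu|\ge h/2$.

We claim that on the whole boundary

$$
\tau|\mu|\ge1,\qquad |\psi(\mu)|\lesssim\frac1{\tau|\mu|}. \tag{4.6}
$$

On $\Gamma_1$ we have $\tau|\mu|\ge d^2\sinh^2(1/d)\ge1$. Formula (4.3) gives $|\Phi_d(\mu/h)|\le\cosh^2(1)/(\tau|\mu|)$, and $|\chi_N(\mu)|^d\le(1+2h/d)^{Nd}\lesssim1$.

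On $\Gamma_2\cup\Gamma_3$, put $z=\mu/h$, so that $|z|\ge1/2$. The bound $|T_d(w)|\le(2|w|+1)^d$ gives $|\Phi_d(z)|\le(10|z|)^d/(d^2|z|)$. Also $|\chi_N(\mu)|\le4/(N|\mu|)\le1/(10|z|)$. This proves (4.6).

Cauchy's formula now gives, for $j\le2$,

$$
\|(\tau\mathcal N)^jg(\mathcal N)\|\lesssim\int_{\partial\Omega}\frac{\|(\mu I-\mathcal N)^{-1}\|}{(\tau|\mu|)^2}\,|\mathrm d\mu| .
$$

On $\Gamma_1$ we have $|\vartheta|\le\pi/4$ and

$$
\Re\mu=h\bigl(\sin^2\vartheta\cosh\tfrac2d-\sinh^2\tfrac1d\bigr),\qquad \Im\mu=\tfrac h2\sin2\vartheta\,\sinh\tfrac2d .
$$

Use (4.1) for $|\vartheta|\le1/(2d)$, and (4.2) otherwise. With $\varrho=1+d|\vartheta|$, we obtain

$$
\|(\mu I-\mathcal N)^{-1}\|\lesssim\tau/\varrho,\qquad |\mathrm d\mu|\lesssim(\varrho/\tau)\,|\mathrm d\varrho|,\qquad \tau|\mu|\asymp\varrho^2 .
$$

So $\Gamma_1$ contributes $\lesssim\int_1^\infty\varrho^{-4}\,\mathrm d\varrho$.

On $\Gamma_2$ we have $|\Im\mu|\gtrsim h/d$, so by (4.2) its contribution is $\lesssim d^{-3}$. On $\Gamma_3$ the resolvent norm is at most $2N$, and $\int_{\Gamma_3}|\mu|^{-2}|\mathrm d\mu|\lesssim1/h$. Its contribution is $\lesssim d^{-4}$. This proves (4.5). ∎

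The next lemma is a polynomial version of the resolvent argument for cohypomonotone operators [17].

**Lemma 7.** Let $t>0$, and let $q$ be a real polynomial with $q(-1/t)=1$. Put $\mathcal E=(I+t\mathcal T)q(\mathcal T)$. Suppose that

$$
\langle\mathcal Tv,v\rangle_\omega\ge-\tfrac t2\|\mathcal Tv\|_\omega^2\ \text{ for all real }v,\qquad \|\mathcal E\|_\omega<\tfrac12. \tag{4.7}
$$

Then some polynomial of degree at most $\deg q+1$ is definite for $\mathcal T$.

*Proof.* By (4.7), the self-adjoint part of $I+(t\mathcal T)^{-1}$ is at least $I/2$. The same is true for its adjoint. Hence its inverse $Y=t\mathcal T(I+t\mathcal T)^{-1}$ exists and satisfies

$$
\langle Yv,v\rangle_\omega\ge\tfrac12\max\{\|Yv\|_\omega^2,\|Y^*v\|_\omega^2\},
$$

where $Y^*$ is the adjoint in this inner product. Since $q(-1/t)=1$, the function

$$
f(\lambda)=\frac{t\lambda\,(1+t\lambda\,q(\lambda))}{1+t\lambda}
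$$

is a polynomial of degree at most $\deg q+1$, with $f(0)=0$. We have $f(\mathcal T)=Y+Y\mathcal EY$. Therefore, for $v\neq0$,

$$
\langle f(\mathcal T)v,v\rangle_\omega\ge\bigl(\tfrac12-\|\mathcal E\|_\omega\bigr)\|Yv\|_\omega\|Y^*v\|_\omega>0 . \qquad∎
$$

**Theorem 3.** There is a constant $c_M$, depending only on $M$, with the following property. If

$$
k\ge c_M\sqrt{\kappa_A\min\{\kappa_A,\kappa_S\}},
$$

then GMRES($k$) with $\bar{\mathcal Q}$ converges in the unweighted norm for every problem in $\mathcal C(\kappa_A,\kappa_S,M)$ and every right-hand side.

*Proof.* We have $\|\tilde Ax\|^2\le Mx^T\tilde Ax$ and $\|Rx\|^2\le M\kappa_A\,x^T\tilde Ax$. Thus (2.4) with $\theta=1$ gives

$$
v^T\mathcal Tv\ge x^T\tilde Ax-\sqrt{2M\kappa_A\,x^T\tilde Ax}\;\|\mathcal Tv\|\ge-\tfrac12M\kappa_A\|\mathcal Tv\|^2 .
$$

Apply Lemma 6 with $t=M\kappa_A$ and $\varepsilon=1/5$. Then $\|\mathcal E\|\le2/5$, so (4.7) holds. Lemmas 7 and 1 finish the proof. ∎

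## 5 Further characterization in weighted norms

Field of values analyses commonly weight the blocks of the norm. We show that this helps, but cannot give a restart length independent of $\kappa_A$.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $\kappa_A\ge1$ there is one problem with

$$
\widehat A=I,\qquad \widehat S=BB^T=I,\qquad \widehat X=CC^T=I,\qquad 1/\kappa_A\le\gamma_A\le1,
$$

for which $\mathcal T$ has a $k$-stagnant vector for every choice of weights in (1.2) and every $1\le k\le c\,\kappa_A^{1/4}$.

*Proof.* Put $\alpha=1/\kappa_A$. We may assume that $\alpha$ is small, since otherwise the claim is empty for small $c$. Let $\lambda_1=2\alpha$ and $E=\{\lambda_1,2\lambda_1,3\lambda_1,\dots\}\cap[0,1/2]$. Consider the finite family consisting of:

- the Type I problem (3.2) with $\lambda=\lambda_1$;
- for each $\lambda\in E$, the Type II problem with $s=1$, $a=\lambda/2$ and $p=\lambda(1-\lambda)/(2-\lambda)$.

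The required problem is the direct sum of $\lceil\kappa_A^{1/4}\rceil+1$ copies of each member.

Fix weights with $\omega_1+\omega_2+\omega_3=1$, and put $\theta=\min\{\omega_1/\omega_2,\omega_2/\omega_1\}$. Suppose that $k\le c\,\alpha^{-1/4}$ and that there is no $k$-stagnant vector. By Lemma 2, a polynomial $f$ of degree at most $k$ is definite for the whole family. Normalize it so that $f(1)=1$. No implied constant below depends on $c$ or on the weights.

**Step 1: bounds on $E$.** The Type II problem attached to $\lambda\in E$ has $\lambda/3\le p\le\lambda/2$. It has eigenvalues $\lambda$ and $1$, with eigenvectors

$$
(1-\lambda,\,0;\,-\sqrt p)\qquad\text{and}\qquad(-\sqrt p,\ p/\sqrt{1-p};\ 1).
$$

Their squared cosine is

$$
\frac{p\,(\omega_1(1-\lambda)+\omega_2)^2}{(\omega_1(1-\lambda)^2+\omega_2p)\,(\omega_1p/(1-p)+\omega_2)}\gtrsim\frac\lambda{\lambda+\theta}.
$$

Lemma 3 gives

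$$
\frac\lambda{\lambda+\theta}\lesssim f(\lambda)\lesssim\frac{\lambda+\theta}\lambda\qquad(\lambda\in E). \tag{5.1}
$$

**Step 2: an upper bound at $\lambda_1$.** Let $g(\lambda)=\lambda f(\lambda)\Phi_k(\lambda)$. This polynomial has degree at most $2k$ and a double zero at the origin. By (4.3), $0\le\Phi_k(\lambda)\le\min\{1,1/(k^2\lambda)\}$ on $[0,1]$. Hence $|g|\lesssim k^{-2}+\theta$ on $E$.

Since $k^2\alpha\le c^2\sqrt\alpha$ is small, Lemma 4 applies with $\ell=1/2$. It gives $g(\lambda_1)\lesssim\alpha^2k^4(k^{-2}+\theta)$. Markov's inequality also gives $\Phi_k(\lambda_1)\ge1-2k^2\lambda_1\ge1/2$. Therefore

$$
f(\lambda_1)\lesssim\alpha k^2+\alpha k^4\theta\le c^2\sqrt\alpha+c^4\theta. \tag{5.2}
$$

**Step 3: a lower bound at $\lambda_1$.** We prove that

$$
f(\lambda_1)\gtrsim\max\{\sqrt\alpha,\theta\}. \tag{5.3}
$$

For small $c$, this contradicts (5.2) and finishes the proof.

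If $\theta\le\sqrt\alpha$, then (5.3) follows from (5.1). Let $\theta>\sqrt\alpha$, and use the Type I problem. Write $u=u(1-\lambda_1)$, and note that

$$
\langle u(\nu),u_1\rangle_\omega=\sqrt2\,(\omega_3-\omega_1\nu^2),\qquad \|u_1\|_\omega^2=2(\omega_1+\omega_3). \tag{5.4}
$$

If $\omega_3\ge2/3$, then (5.4) gives $\cos(u,u_1)\gtrsim1$. Lemma 3 yields $f(\lambda_1)\gtrsim1$, which implies (5.3).

Otherwise $\omega_1+\omega_2>1/3$, so

$$
\omega_1\omega_2\ge\theta/36,\qquad \omega_2\ge\sqrt\alpha/6 .
$$

As $\Re\nu_+^2\le-1/4$, formula (5.4) gives $\cos^2(u(\nu_+),u_1)\gtrsim\omega_1+\omega_3$. Thus $\beta=|f(\lambda_+)|\gtrsim\omega_1$. Define the real vectors

$$
u'=\sqrt2\,\Im\Bigl(\frac\beta{f(\lambda_+)}\,u(\nu_+)\Bigr),\qquad u''=\sqrt2\,\Im\,u(\nu_+)=(0,0;\,1;\,0)+O(\alpha).
$$

Then $\|u'\|\lesssim1$. Since $f(\mathcal T)$ is real, $f(\mathcal T)u'=\beta u''$. Because $\alpha$ is small compared with $\omega_2$,

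$$
\langle u'',u\rangle_\omega=\omega_2+O(\alpha)\ge\omega_2/2,\qquad |\langle u'',u'\rangle_\omega|\lesssim\omega_2 .
$$

Test definiteness on $u-\epsilon u'$, with $0<\epsilon\le1$. For an absolute constant $c_1$,

$$
0\le\langle f(\lambda_1)u-\epsilon\beta u'',\,u-\epsilon u'\rangle_\omega\le c_1f(\lambda_1)-\tfrac12\epsilon\beta\omega_2+c_1\epsilon^2\beta\omega_2 .
$$

Choosing a small absolute $\epsilon$ gives $f(\lambda_1)\gtrsim\beta\omega_2\gtrsim\omega_1\omega_2\gtrsim\theta$. This proves (5.3). ∎

The exponent $1/4$ is attained.

**Theorem 5.** Take the weights $(1,\kappa_A^{-1/2},1)$. There is a constant $c_{M,\kappa_S}$, depending only on $M$ and $\kappa_S$, with the following property. If $k\ge c_{M,\kappa_S}\,\kappa_A^{1/4}$, then GMRES($k$) with $\bar{\mathcal Q}$ converges for every problem in $\mathcal C(\kappa_A,\kappa_S,M)$ and every right-hand side.

*Proof.* In this proof, constants may depend on $M$ and $\kappa_S$. Put $\theta=\kappa_A^{-1/2}$. In the notation of (2.4), $R^Ty=r_1-\tilde Ax$. Hence

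$$
\|\tilde Ax\|+\theta\|Rx\|\lesssim\sqrt{x^T\tilde Ax},\qquad \|y\|\lesssim\|r_1\|+\sqrt{x^T\tilde Ax}. \tag{5.5}
$$

Young's inequality in (2.4) gives, for some constant $c_1\ge1$,

$$
\langle\mathcal Tv,v\rangle_\omega\ge-c_1(\|r_1\|^2+\|r_2\|^2)\ge-\frac{c_1}\theta\|\mathcal Tv\|_\omega^2 .
$$

So the first condition in (4.7) holds with $t=2c_1/\theta$.

Choose $q$ from Lemma 6. In the Euclidean norm, $\|\mathcal E\|\le2\varepsilon$ and $\|\mathcal E\mathcal T\|\le2\varepsilon/t$. Let $\Pi$ be the coordinate projector on the second block. Then

$$
\|\mathcal E\|_\omega\le\|\mathcal E\|+\theta^{-1/2}\|\mathcal E\Pi\|. \tag{5.6}
$$

For any $w=(x;y;z)$, identity (2.3) gives $x^T\tilde Ax\le\|w\|\|\tilde{\mathcal A}w\|$. Combining this with (5.5) and $\tilde{\mathcal A}=\tilde{\mathcal Q}^T\mathcal T^T$, we obtain

$$
\|\Pi w\|^2=\|y\|^2\lesssim\|w\|\,\|\tilde{\mathcal A}w\|\lesssim\|w\|\,\|\mathcal T^Tw\|.
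$$

Apply this to $w=\mathcal E^Tu$ with $\|u\|=1$. The result is

$$
\|\mathcal E\Pi\|^2\lesssim\|\mathcal E\|\,\|\mathcal E\mathcal T\|\lesssim\varepsilon^2/t .
$$

Since $t\theta\ge1$, (5.6) gives $\|\mathcal E\|_\omega\lesssim\varepsilon$. Fix $\varepsilon$ so that $\|\mathcal E\|_\omega<1/2$. By Lemma 7 there is a definite polynomial of degree $\lesssim\sqrt t\lesssim\kappa_A^{1/4}$, and Lemma 1 applies. ∎

**Check of Theorem 4 for $k=1$.** This case can be seen directly, with an explicit constant.

**Example 1.** Let $n=m=l=1$ and $A=a\in(0,1)$. Let $B$, $C$ and all three block approximations equal $1$. Then

$$
\mathcal T=\begin{pmatrix}a&a-1&1-a\\1&1&0\\0&-1&1\end{pmatrix}.
$$

Normalize $\omega_1=1$. If the form $\langle\mathcal Tv,v\rangle_\omega$ is positive definite, its principal minors of order two give

$$
(\omega_2+a-1)^2<4a\omega_2,\qquad (1-a)^2<4a\omega_3,\qquad \omega_3<4\omega_2 .
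$$

The first inequality implies $\sqrt{\omega_2}<1+\sqrt a$. The other two then give $1-\sqrt a<4\sqrt a$, that is, $a>1/25$. For $a\le1/25$ the form takes positive values but is not positive definite, so it vanishes at some $v\ne0$. Hence GMRES(1) can stagnate in every diagonal inner product.

## 6 Conclusions

We have determined, up to constants depending on $M$, the restart length that GMRES needs with the inexact preconditioner $\mathcal Q_{3,+}$ in the unweighted norm. It has order $\sqrt{\kappa_A\min\{\kappa_A,\kappa_S\}}$ and does not depend on how small $\gamma_X$ is. For fixed $\kappa_S$, optimal block weights give order $\kappa_A^{1/4}$. In particular, the spectral results of [1] cannot be upgraded to a positive field of values for all block approximations in any of the norms (1.2), even for the simplified preconditioner.

The obstruction lies in the eigenvectors. The preconditioner $\bar{\mathcal P}$ uses the same block solves and products and gives the same Jordan form, yet restart length two always suffices for it in the unweighted norm.

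We have not determined the leading constants, the dependence on $M$, or the best weights when $\kappa_S$ also grows. The stagnating right-hand sides are special, and the behavior for typical data is a separate question.

## References

[1] F. Bakrani Balani, L. Bergamaschi, Á. Martínez, M. Hajarian, Some preconditioning techniques for a class of double saddle point problems, Numer. Linear Algebra Appl., 31 (2024), e2551; arXiv:2307.00525.

[2] L. Bergamaschi, M. Ferronato, Á. Martínez, Triangular preconditioners for double saddle point linear systems arising in the mixed form of poroelasticity equations, arXiv:2505.06043 (2025).

[3] F.P.A. Beik, M. Benzi, Preconditioning techniques for the coupled Stokes–Darcy problem: spectral and field-of-values analysis, Numer. Math., 150 (2022), pp. 257–298.

[4] N. Huang, C.-F. Ma, Spectral analysis of the preconditioned system for the 3 × 3 block saddle point problem, Numer. Algorithms, 81 (2019), pp. 421–444.

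[5] S. Bradley, C. Greif, Eigenvalue bounds for double saddle-point systems, IMA J. Numer. Anal. (2023); arXiv:2110.13328.

[6] X. Xie, H.B. Li, A note on preconditioning for the 3 × 3 block saddle point problem, Comput. Math. Appl., 79 (2020), pp. 3289–3296.

[7] S. Liang, N. Huang, Randomized inexact block triangular preconditioners for double saddle-point systems in PDE-constrained optimization, arXiv:2609.01031 (2026).

[8] S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

[9] A. Klawonn, G. Starke, Block triangular preconditioners for nonsymmetric saddle point problems: field-of-values analysis, Numer. Math., 81 (1999), pp. 577–594.

[10] D. Loghin, A.J. Wathen, Analysis of preconditioners for saddle-point problems, SIAM J. Sci. Comput., 25 (2004), pp. 2029–2049.

[11] H. Chen, C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156 (2025).

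[12] I. Zavorin, D.P. O'Leary, H. Elman, Complete stagnation of GMRES, Linear Algebra Appl., 367 (2003), pp. 165–183.

[13] V. Simoncini, D.B. Szyld, New conditions for non-stagnation of minimal residual methods, Numer. Math., 109 (2008), pp. 477–487.

[14] V. Faber, W. Joubert, E. Knill, T. Manteuffel, Minimal residual method stronger than polynomial preconditioning, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

[15] Y. Notay, A new analysis of block preconditioners for saddle point problems, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[16] M. Benzi, V. Simoncini, On the eigenvalues of a class of saddle point matrices, Numer. Math., 103 (2006), pp. 173–196.

[17] P.L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, SIAM J. Control Optim., 43 (2004), pp. 731–742.

[18] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.
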